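# AdaScale SGD: A Secant Proof of the Convergence Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaScale SGD adapts learning rates to large batches by means of a gain ratio. Johnson et al. (2020) proved that it obeys the convergence bound of single-batch SGD when progress is measured by accumulated gain. We give a shorter proof of this theorem, with the same hypotheses and constants. An AdaScale iteration extends a unit secant of the single-batch bound, and since that bound is convex, the extension cannot rise above it. This observation replaces the product lemma of the original proof and the later conversion of the product into a power. The argument also applies to decaying learning rate schedules, and a quadratic example shows that the theorem's limit on the batch size is sharp.

## 1 Introduction

Distributed training averages many stochastic gradients per update. The averaging saves iterations when the learning rate grows to exploit it, but too much growth harms the final objective value.

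AdaScale SGD (Johnson et al., 2020) chooses this growth from the gradient's moments. Iteration $t$ multiplies the learning rate by a gain $r_t$ and advances a clock by the same amount. The main theorem of Johnson et al. says that, on this clock, AdaScale satisfies the usual bound for single-batch SGD on smooth Polyak-Łojasiewicz (PL) objectives.

Their proof, the only one we know of, has two stages. A lemma first bounds the error using a product with one factor per iteration. A second argument then compares this product with the power that appears in the theorem.

In this work, we compare the error directly with the claimed bound, using the convexity of that bound as a function of time. This has two consequences: (i) the theorem follows from the standard one-step estimate by one chain of inequalities, with no auxiliary lemma; and (ii) the exponential form of the bound plays no special role, so other convex bounds carry over to AdaScale as well. Appendix A.1 contains the whole proof.

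## 2 Problem formulation

The goal is to minimize
$$F(\mathbf w)=\mathbb E_{\mathbf x\sim\mathcal X}[f(\mathbf w,\mathbf x)],\qquad \mathbf w\in\mathbb R^d,$$
where $\mathbf x$ is a random batch. Both $F$ and $f$ are differentiable in $\mathbf w$, and $\nabla_{\mathbf w}f(\mathbf w,\mathbf x)$ has mean $\nabla F(\mathbf w)$. We write $F^*=\min F$ and
$$\sigma^2(\mathbf w)=\mathbb E_{\mathbf x}\|\nabla_{\mathbf w}f(\mathbf w,\mathbf x)-\nabla F(\mathbf w)\|^2 .$$

Training starts from a fixed point $\mathbf w_0$. At *scale* $S\in\{1,2,\dots\}$, iteration $t$ draws $S$ fresh independent batches and averages their gradients at $\mathbf w_t$ to obtain $\bar{\mathbf g}_t$. We track three numbers:
$$a_t=\mathbb E[F(\mathbf w_t)-F^*],\qquad m_t=\mathbb E\|\nabla F(\mathbf w_t)\|^2,\qquad v_t=\mathbb E[\sigma^2(\mathbf w_t)].$$

## 3 Secant analysis of AdaScale

This section explains the idea of the proof, recalls the algorithm, and states the results.

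### 3.1 Intuition from a single iteration

Suppose that a curve $B$ describes single-batch training, in the sense that one step from error $B(\tau)$ guarantees error at most $B(\tau+1)$. A step with gain $r\ge1$ multiplies both the mean and the second moment of the update by $r$. The smoothness estimate is linear in these two moments, so the guaranteed change in error is also multiplied by $r$. The new guarantee therefore lies on the secant through $\tau$ and $\tau+1$, extended to $\tau+r$.

If $B$ is convex, this point lies on or below the curve:
$$B(\tau)+r\,[B(\tau+1)-B(\tau)]\le B(\tau+r)\qquad(r\ge1).\tag{1}$$
Indeed, (1) is a rearrangement of $B(\tau+1)\le(1-\frac1r)B(\tau)+\frac1rB(\tau+r)$, which is the definition of convexity.

### 3.2 AdaScale definition

Given a schedule $\mathtt{lr}:\mathbb Z_{\ge0}\to\mathbb R_{>0}$, AdaScale sets $\tau_0=0$ and iterates
$$r_t=\frac{m_t+v_t}{m_t+v_t/S},\qquad \mathbf w_{t+1}=\mathbf w_t-r_t\,\mathtt{lr}(\lfloor\tau_t\rfloor)\,\bar{\mathbf g}_t,\qquad \tau_{t+1}=\tau_t+r_t .$$
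We take $r_t=1$ if $m_t=v_t=0$. Thus $1\le r_t\le S$ always. The algorithm stops at the first $T$ for which $\tau_T$ reaches a given budget $T_{\mathrm{SI}}\ge1$.

As in the theorem of Johnson et al., the gain is a ratio of exact expectations over the entire run. Hence $r_t$, $\tau_t$ and $T$ are deterministic.

### 3.3 Theoretical results

We use the assumptions of Johnson et al., with constants $\alpha,\beta>0$ and $V\ge0$. Each holds for all $\mathbf w,\mathbf w'\in\mathbb R^d$.

**Assumption 1 (PL condition).** $\|\nabla F(\mathbf w)\|^2\ge2\alpha\,(F(\mathbf w)-F^*)$.

**Assumption 2 (Smoothness).** $\|\nabla F(\mathbf w)-\nabla F(\mathbf w')\|\le\beta\|\mathbf w-\mathbf w'\|$.

**Assumption 3 (Bounded variance).** $\sigma^2(\mathbf w)\le V$.

The objective need not be convex. Integrating Assumption 2 along a segment gives the usual inequality
$$F(\mathbf w+\mathbf u)-F(\mathbf w)\le\langle\nabla F(\mathbf w),\mathbf u\rangle+\tfrac\beta2\|\mathbf u\|^2.\tag{2}$$
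All our expectations are finite, because $\nabla F$ grows at most linearly, $F$ grows at most quadratically, and each update preserves square integrability.

For a learning rate $\eta\in(0,2/\beta)$, put
$$\gamma=\eta\alpha(2-\eta\beta),\qquad \Delta=\frac{\eta^2\beta V}{2\gamma}.\tag{3}$$
The result that we reprove is Theorem 2 of Johnson et al.:

**Theorem 1 (AdaScale bound).** *Let Assumptions 1–3 hold, and run AdaScale with $\mathtt{lr}\equiv\eta\in(0,2/\beta)$ at a scale $S\le1/\gamma$. If the run has $T$ iterations and average gain $\bar r=\frac1T\sum_{t<T}r_t$, then*
$$\mathbb E[F(\mathbf w_T)-F^*]\le(1-\gamma)^{\bar rT}\,[F(\mathbf w_0)-F^*]+\Delta .$$

The case $S=1$ is the single-batch bound. The remaining statements are by-products, and the proof of Theorem 1 uses none of them. The first records what that proof needs from the curve:

**Proposition 1 (Transfer of convex bounds).** *Let Assumptions 1–3 hold. For each $k$, suppose that $\mathtt{lr}(k)\in(0,2/\beta)$ and $S\gamma_k\le1$, where $\gamma_k,\Delta_k$ are given by (3) with $\eta=\mathtt{lr}(k)$. Let $B:[0,\infty)\to\mathbb R$ be convex, with $B(0)\ge a_0$ and*
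$$\gamma_{\lfloor\tau\rfloor}\big(\Delta_{\lfloor\tau\rfloor}-B(\tau)\big)\le B(\tau+1)-B(\tau)\qquad\text{for all }\tau\ge0.\tag{4}$$
*Then AdaScale satisfies $a_t\le B(\tau_t)$ for all $t\le T$.*

Condition (4) does not involve $S$. At integer $\tau$, it is the inequality one checks to prove the bound $B$ for single-batch SGD. A standard decaying schedule gives an example:

**Corollary 1 (Bound for a decaying schedule).** *Let Assumptions 1–3 hold, and let $\mathtt{lr}(k)=\frac{2}{\alpha(k+c)}$ with $c\ge\max\{2\beta/\alpha,\,4S\}$. Then AdaScale satisfies*
$$a_T\le\frac{C}{\bar rT+c-1},\qquad\text{where } C=\max\{(c-1)a_0,\ 2\beta V/\alpha^2\}.$$

Finally, the restriction on the scale cannot be relaxed:

**Proposition 2 (Sharpness of the scale limit).** *There is a problem with $\alpha=\beta=V=1$ on which the conclusion of Theorem 1 fails for every $\eta\in(0,2)$ and every $S>1/\gamma$.*

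## 4 Comparison of proofs

Table 1 compares our argument with Appendices A.1 and A.3 of Johnson et al.

**Table 1: Steps in the two proofs.**

| Step | Johnson et al. | This paper |
|---|---|---|
| One-step estimate | Smoothness, gain, PL condition | Same |
| Statement proved by induction | Auxiliary bound with $\prod_t(1-r_t\gamma)$ | The theorem itself |
| Scalar inequality | Bernoulli's inequality, by a tangent in the variable $\gamma$ | Definition of convexity, in time |
| After the induction | Check signs, multiply $T$ inequalities, substitute | Nothing |

The original proof is already elementary, so the saving is modest, and all of it comes after the one-step estimate. That estimate is an equality on a quadratic (Appendix A.4), and we derive it as Johnson et al. do.

For an exponential curve, (1) is equivalent to Bernoulli's inequality $1-r\gamma\le(1-\gamma)^r$. The simplification is to read this inequality as convexity of the bound in time. It then serves as the induction step, and the product and the second stage of the proof disappear. In this form it also applies to curves that are not exponential, such as the one in Corollary 1.

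## 5 Relation to prior work

The algorithm, Theorem 1, and the one-step estimate (5) below are due to Johnson et al. (2020). So is the observation that the gain multiplies both terms of the smoothness estimate by the same factor. Their estimate adapts the classical analysis of gradient methods under the PL condition (Polyak, 1963; Karimi et al., 2016). Yin et al. (2018) earlier transferred serial SGD guarantees to mini-batches, with a constant-factor loss and a batch size limited by gradient diversity.

Verifying a proposed rate by induction is standard. Bottou et al. (2018, Theorems 4.6 and 4.7) treat constant and decaying learning rates for strongly convex objectives. Karimi et al. (2026, Appendix C) give PL versions under bounded variance. The schedule in Corollary 1 comes from these single-batch results.

Convexity of a rate function has also been used before. Jiang et al. (2024, Theorem 2.1) use a supporting line of such a function to generalize the lemma of Chung (1954). Their conclusion retains a product of contraction factors, so applying it to (5) would still leave the second stage of the original proof. We apply convexity to the entire bound and use its unit secant, whose slope is the single-batch guarantee.

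## 6 Discussion

The secant proof separates the roles of the two limits on the gain. The lower limit $r_t\ge1$ places $\tau_t+r_t$ at or beyond the end of the unit chord, where convexity gives the inequality we need. The upper limit $r_t\le1/\gamma$ makes the one-step guarantee nondecreasing in the current error.

Like the original theorem, our results concern exact gains. Implementations estimate the gain from a single trajectory, which makes it random and correlated with the iterates. The present argument does not cover that setting.

## A Proofs

Appendix A.1 proves the main theorem. Appendices A.2–A.4 prove the by-products.

### A.1 Proof of Theorem 1

Given $\mathbf w_t$, the average $\bar{\mathbf g}_t$ has mean $\nabla F(\mathbf w_t)$ and total variance $\sigma^2(\mathbf w_t)/S$. Hence $\mathbb E\langle\nabla F(\mathbf w_t),\bar{\mathbf g}_t\rangle=m_t$ and $r_t\,\mathbb E\|\bar{\mathbf g}_t\|^2=r_t(m_t+v_t/S)=m_t+v_t\le m_t+V$. Take expectations in (2) with $\mathbf w=\mathbf w_t$ and $\mathbf u=-r_t\eta\bar{\mathbf g}_t$, then use (3) and the PL condition:
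$$a_{t+1}-a_t\le r_t\Big[-\eta m_t+\tfrac{\beta\eta^2}{2}(m_t+V)\Big]=r_t\gamma\Big(\Delta-\frac{m_t}{2\alpha}\Big)\le r_t\gamma\,(\Delta-a_t).\tag{5}$$

Let $B(\tau)=(1-\gamma)^\tau a_0+\Delta$, with $0^0=1$. Since $0<\gamma\le1$ and $a_0\ge0$, this function is convex on $[0,\infty)$. We have $a_0\le B(0)$, and if $a_t\le B(\tau_t)$, then
$$a_{t+1}\le B(\tau_t)+r_t\gamma\,[\Delta-B(\tau_t)]=B(\tau_t)+r_t\,[B(\tau_t+1)-B(\tau_t)]\le B(\tau_{t+1}).\tag{6}$$
The first inequality follows from (5), since the coefficient $1-r_t\gamma$ of $a_t$ is at least $1-S\gamma\ge0$. The last inequality is (1). By induction, $a_T\le B(\tau_T)=B(\bar rT)$. ∎

### A.2 Proof of Proposition 1

Put $k=\lfloor\tau_t\rfloor$. Estimate (5) concerns a single iteration, so it holds with $\gamma_k,\Delta_k$ in place of $\gamma,\Delta$. The induction step (6) then holds for the given $B$, with (4) supplying "$\le$" in place of the equality. ∎

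### A.3 Proof of Corollary 1

The function $B(\tau)=C/(\tau+c-1)$ is convex, and $B(0)\ge a_0$. Fix $\tau\ge0$, and set $k=\lfloor\tau\rfloor$, $x=\tau+c-1$ and $y=k+c$. Then $0<x\le y\le x+1$.

Since $\mathtt{lr}(k)\le1/\beta$, we have $2/y\le\gamma_k\le4/y$, and so $S\gamma_k\le4S/c\le1$. Also $\gamma_k\Delta_k=2\beta V/(\alpha y)^2\le C/(xy)$. Therefore
$$\gamma_k(\Delta_k-B(\tau))\le\frac{C}{xy}-\frac{2C}{xy}\le-\frac{C}{x(x+1)}=B(\tau+1)-B(\tau),$$
and Proposition 1 applies. ∎

### A.4 Proof of Proposition 2

Take $d=1$ and $f(w,x)=\frac12w^2+xw$, with $x$ uniform on $\{-1,1\}$. Then $F(w)=\frac12w^2$, and Assumptions 1–3 and (2) hold with equality for $\alpha=\beta=V=1$. Thus every step of (5) is an equality.

Let $w_0=0$ and $T_{\mathrm{SI}}=1$. Then $a_0=m_0=0$ and $v_0=1$, so $r_0=S$, $T=1$ and $a_1=S\gamma\Delta$. The bound in Theorem 1 equals $\Delta>0$, and $a_1$ exceeds it whenever $S\gamma>1$. ∎

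This example also shows that Lemma 1 of Johnson et al., which is stated without a limit on $S$, needs one. Their main theorem assumes $S\le1/\gamma$ and is unaffected.
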